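\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newenvironment{pf}{\noindent\emph{\textbf{Proof}}:}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tp}{\tilde{\mathbf{p}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\title{A Sharp Threshold for Intervention in Contention Games\\ with Channel Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
A manager who sees the transmission probabilities of selfish users can enforce any interior operating point of a collision channel by a threat of jamming that is never carried out. We determine what he can enforce in a large network when he has to learn from the channel itself. Each of $n$ users fixes a transmission probability for a session of $T$ slots. The manager may follow any adaptive, randomized jamming rule, and he receives feedback only from slots that he does not jam. There is a sharp threshold at $T=\gamma^*n^2$. Below it, no Nash equilibrium, pure or mixed, gives positive payoffs to two users. Above it, the users can share a constant throughput equally in an exact equilibrium. The constant $\gamma^*$ is about $3.78$ with idle/busy feedback and about $1.82$ with idle/success/collision feedback, and identifying successful senders does not lower it. We also find the limiting optimal efficiency at every session length, for targets whose probabilities are all of order $1/n$ (and equal, unless senders are identified). It is given by a single explicit curve and is attained by a sequential test with a square-root boundary.
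\end{abstract}

\section{Introduction}
Random access allows the users of a wireless network to share a channel without a schedule, provided that each of them holds back. Selfish users do not. In the contention game, where each user selects a transmission probability, every Nash equilibrium has a user who transmits in all slots. Park and van der Schaar \cite{ps09} proposed to add a manager who commits to jam the channel at a rate that depends on the users' choices. They showed that jamming in proportion to the total relative deviation (TRD) from a target makes any interior target an equilibrium, at no cost in throughput.

This result supposes that the manager knows the transmission probabilities and that the time he needs to learn them is negligible. A real manager sees only idle slots, successes and collisions. While he listens, a deviating user is already collecting its gain, and when he acts, he may be punishing bad luck. Whether intervention works in a large network therefore depends on how long a session must be, and on how much of it must be jammed.

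Earlier work treats these questions under restrictions. In \cite[Section 5]{ps09}, observation errors are given exogenously. Canzian et al.\ \cite{canzian} compare intervention with pricing under exogenous noise, with a device that punishes users individually. The closest work is \cite{ps10}, where the manager counts idle slots during a test period of fixed length and then selects a jamming probability. It finds the best such rule when each user has two possible transmission probabilities, and it leaves open the case of arbitrary probabilities and the value of finer feedback. Phan et al.\ \cite{phan} obtain approximate equilibria with small losses from review strategies, with a fixed number of users and an infinite horizon.

In economics, Sugaya and Wolitzky show that collective incentives are weak in repeated games with many players \cite{swmany}, and they study the rate at which inefficiency vanishes as players become patient \cite{swrate}. Georgiadis and Szentes \cite{gs} study a principal who monitors a constant hidden action up to a stopping time and then pays a wage. Our manager has no wage to pay, and the stopping time is itself the reward.

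We optimize over all jamming rules and allow all deviations in $[0,1]$. As in \cite{ps09}, a user keeps its probability fixed during the session and jamming affects all users alike. The manager learns only from the slots he leaves open. For $n$ users and $T$ slots, with $n\to\infty$, our main results are these:
\begin{enumerate}
\item There is an explicit constant $\gamma^*$ such that, for $T\le(1-\epsilon)\gamma^*n^2$, no rule has an equilibrium, pure or mixed, that serves more than one user. For $T\ge(1+\epsilon)\gamma^*n^2$, some rule has an exact equilibrium in which the users share a constant throughput equally.
\item Suppose that the target probabilities are of order $1/n$, and equal if the feedback is anonymous. The largest fraction of the session that can be left open is $F(\sqrt{D/T})+o(1)$. Here $D$ is the least variance of a one-slot estimate of the TRD, and the explicit function $F$ is the same for all these targets and all three types of feedback that we consider.
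\item For $T\sim\gamma n^2$, we find the limit of the best normalized Nash product over all rules and all pure equilibria. Neither this limit nor $\gamma^*$ improves when the manager can identify successful senders.
\end{enumerate}

The upper bounds start from the likelihood-ratio form of the first-order condition, which is familiar from moral hazard \cite{holm}. They lead to the problem of optimally stopping the integral of a Wiener process, solved by Miroshnichenko \cite{miro}. The function $v$ and the constant $\beta$ below come from that problem. A first-order condition does not exclude large deviations, however, such as transmitting in every slot until the manager reacts. The main step of our construction is to prove that the same stopping boundary deters all deviations, and that this can be made exact in a finite network.

Section 2 sets up the model, and Section 3 finds the efficiency with which a given target can be sustained. Section 4 establishes the threshold and the best choice of a target. Section 5 varies the informational assumptions, Section 6 evaluates the formulas, and Section 7 concludes.

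\section{Contention Game Model with Channel Feedback}
There are $n\ge2$ users, and a session has $T$ slots. We make the following assumptions.
\begin{enumerate}
\item The manager first commits to a rule. Each user $i$ then selects $p_i\in[0,1]$ and transmits independently with this probability in every slot.
\item Before each slot, the rule decides whether to jam it or leave it open. The decision may depend on all earlier feedback and on a private random seed.
\item A packet is delivered if it is the only one sent in an open slot. It is worth $k_i>0$ to its sender $i$, and transmission is free.
\item An open slot produces feedback $Y$. A jammed slot produces none.
\end{enumerate}
Let $Z$ be the number of users who transmit in a slot, and call $\lambda=\sum_ip_i$ the \emph{load}. The feedback is \emph{binary} if $Y=\min\{Z,1\}$ and \emph{ternary} if $Y=\min\{Z,2\}$. It is \emph{labeled} if it reports the ternary outcome and names the sender of a successful packet. Labeled feedback is the kind proposed in \cite[Section 5.2]{ps09}.

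Let $Y_1,Y_2,\ldots$ be the feedback of successive open slots, extended to an i.i.d.\ sequence with law $P_{\bp}$, and let $\tau\le T$ be the number of open slots. The seed and $Y_1,\ldots,Y_t$ determine whether $\tau>t$. Thus $\tau$ is a randomized stopping time. Conversely, any such stopping time is realized by listening for $\tau$ slots and jamming the rest. The expected payoff per slot is
\begin{equation}
\tilde u_i(\bp)=k_ip_iW(\bp)\prod_{j\ne i}(1-p_j),\qquad W(\bp)=\frac{E_{\bp}\tau}{T}.
\end{equation}
This is the game of \cite{ps09} with intervention function $1-W$. The function $W$ is a polynomial. We call a rule \emph{trivial} if $\tau=0$ almost surely. For any other rule $W>0$ everywhere, because the event $\{\tau>0\}$ depends only on the seed.

\begin{defn}
A rule \emph{sustains} a target $\tp\in(0,1)^n$ if $\tp$ is a Nash equilibrium under that rule. The \emph{efficiency} $\eta(\tp,T)$ is the supremum of $W(\tp)$ over the rules that sustain $\tp$.
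\end{defn}
The efficiency is zero exactly when only trivial rules sustain the target. With the perfect observation assumed in \cite{ps09}, it would be one.

At $\bp\in(0,1)^n$, define the \emph{score} $s_i(y)=p_i\,\partial_i\log P_{\bp}(y)$. If $Z_i$ indicates a transmission by user $i$, then $s_i=E[Z_i-p_i\mid Y]/(1-p_i)$. Hence
\begin{equation}\label{eq:score}
Es_i=0,\qquad E|s_i|\le2p_i,\qquad \zeta:=\sum_i(1-p_i)s_i=E[Z\mid Y]-\lambda .
\end{equation}
Since $P_{\bp}$ is affine in $p_i$, a deviation to $(1+\theta)p_i$ changes the law of $Y$ to $(1+\theta s_i)P_{\bp}$. Write $S_t[f]=f(Y_1)+\cdots+f(Y_t)$. Differentiating $E\tau=\sum_{t=0}^{T-1}P(\tau>t)$ gives
\begin{equation}\label{eq:grad}
p_i\,\partial_iW(\bp)=\frac1T\,E\sum_{t=0}^{\tau-1}S_t[s_i].
\end{equation}
At an equilibrium in $(0,1)^n$, the first-order conditions are
\begin{equation}\label{eq:foc}
p_i\,\partial_iW(\bp)=-W(\bp)\quad\text{for all }i.
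\end{equation}

\section{Efficiency of Intervention}
\subsection{Estimating the Total Relative Deviation}
The TRD of \cite{ps09} is $h(\bp)=\sum_i(p_i-\tilde p_i)/\tilde p_i$. Our manager has to estimate it.

\begin{defn}
A \emph{TRD estimator} is a function $\xi$ such that $E_{\bp}\xi(Y)=h(\bp)$ whenever $\bp$ differs from $\tp$ in at most one coordinate. If one exists, $D=D(\tp)$ denotes the least variance under $\tp$ of a TRD estimator.
\end{defn}
The requirement is equivalent to $E\xi=0$ and $E[\xi s_i]=1$ for all $i$, at $\tp$. Orthogonal projection onto the span of the scores preserves these equations. The best estimator therefore satisfies
\begin{equation}\label{eq:best}
\xi^*=\sum_i\nu_is_i,\qquad D=E(\xi^*)^2=\sum_i\nu_i
\end{equation}
for some real numbers $\nu_i$.

Let $I(\lambda)$ be the variance of $E[Z\mid Y]$ when $Z$ is Poisson with mean $\lambda$. That is,
\begin{equation}
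I(\lambda)=\begin{cases}
\dfrac{\lambda^2}{e^\lambda-1}&\text{(binary)},\\[3mm]
\lambda^2e^{-\lambda}+\lambda(1-\lambda)^2e^{-\lambda}+\dfrac{\lambda^4e^{-2\lambda}}{1-(1+\lambda)e^{-\lambda}}&\text{(ternary or labeled)}.
\end{cases}
\end{equation}
Fix $\kappa\ge1$. We call a target \emph{regular} if $1/\kappa\le n\tilde p_i\le\kappa$ for all $i$ and, when the feedback is binary or ternary, all $\tilde p_i$ are equal. Implied constants may depend on $\kappa$.

\begin{prop}\label{p:D}
For regular targets and large $n$, a TRD estimator exists, $\max_y|\xi^*(y)|=O(n)$, and
\begin{equation}\label{eq:D}
D=\frac{n^2}{I(\lambda)}+e^\lambda\Big(\sum_i\frac1{\tilde p_i}-\frac{n^2}{\lambda}\Big)+O(n).
\end{equation}
\end{prop}
\begin{pf} See Appendix A. \end{pf}

The second term is nonnegative and vanishes for symmetric targets. It measures the cost of treating users unequally. In particular, $D$ has exact order $n^2$.

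\subsection{The Efficiency Curve}
Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $H_{-1}=\varphi$, $H_0=1-\Phi$, and $H_j(z)=E[((G-z)^+)^j]/j!$ for $j\ge1$. Then $H_j'=-H_{j-1}$ and $jH_j=H_{j-2}-zH_{j-1}$ for $j\ge1$. Let $\beta\approx0.6388$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:beta}
\beta^3\Phi(\beta)=(1-\beta^2)\varphi(\beta),
\end{equation}
and define
\begin{equation}
v(z)=z+\frac{H_3(z)}{H_2(-\beta)}\quad(z\ge-\beta),\qquad v(z)=0\quad(z<-\beta).
\end{equation}
At $z=-\beta$, the recursion and (\ref{eq:beta}) give $H_3=\beta H_2$, $H_1=2\beta H_2$ and $H_0=2(1-\beta^2)H_2$. Hence $v(-\beta)=v'(-\beta)=0$, and for $z>-\beta$,
\begin{equation}\label{eq:v}
0<v'<1,\qquad 0<v''<2\beta,\qquad -2<v'''<0,\qquad 3v-zv'=v''+2z.
\end{equation}
The function $c\mapsto v(c)/v'(c)-c$ has derivative $-vv''/(v')^2<0$, and it maps $(-\beta,\infty)$ onto $(0,\beta)$. Let $c(a)$ be its inverse, and set
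\begin{equation}
F(0)=1,\qquad F(a)=v'(c(a))\quad(0<a<\beta),\qquad F(a)=0\quad(\beta\le a\le\infty).
\end{equation}
Then $F$ is continuous and nonincreasing, and $v(c(a))=(c(a)+a)F(a)>0$ for $0<a<\beta$.

\begin{prop}\label{p:main}
Fix $\kappa$ and one of the three types of feedback. As $n\to\infty$,
\[
\eta(\tp,T)=F\big(\sqrt{D(\tp)/T}\big)+o(1),
\]
uniformly over regular targets and $T\ge1$. Moreover, for each $\epsilon>0$ and all large $n$, a regular target has $\eta(\tp,T)=0$ whenever $T\le(1-\epsilon)D(\tp)/\beta^2$.
\end{prop}

The next two subsections prove this proposition. By passing to subsequences, it suffices to consider regular targets and session lengths for which $a_n:=\sqrt{D/T}\to a\in[0,\infty]$.

\subsection{A Bound for All Rules}
We use the following inequality. Its error term lies inside the argument of $v$, so that the bound can be exactly zero.

\begin{lem}\label{l:mart}
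Let $M$ be a martingale with $M_0=0$ whose increments have absolute value at most $\delta$ and conditional variance at most $1/T$. Put $\rho=\sqrt{\delta+1/T}$. For every stopping time $\tau\le T$ and every real $c$,
\[
\frac1T\,E\sum_{t=0}^{\tau-1}(c+M_t)\le v(c+2\rho).
\]
In particular, $E\sum_{t<\tau}M_t\le(\beta+2\rho)E\tau$.
\end{lem}
\begin{pf} See Appendix B. \end{pf}

Suppose that a rule sustains $\tp$, and let $M_t=-S_t[\xi^*]/\sqrt{TD}$. Multiply (\ref{eq:foc}) by $\nu_i$ and sum over $i$. By (\ref{eq:grad}) and (\ref{eq:best}),
\begin{equation}\label{eq:sum}
\frac1T\,E\sum_{t<\tau}M_t=a_nW(\tp).
\end{equation}
By Proposition \ref{p:D}, Lemma \ref{l:mart} applies with $\rho=O(T^{-1/4})$. Thus
\begin{equation}\label{eq:upper}
(c+a_n)W(\tp)\le v(c+2\rho)\quad\text{for all }c.
\end{equation}
Here $\rho$ is bounded, and $\rho\to0$ if $a<\infty$. If $0<a<\beta$, the choice $c=c(a)$ gives $\limsup W(\tp)\le F(a)$. If $a=\beta$, then $\limsup W(\tp)\le v(c)/(c+\beta)$ for all $c>-\beta$, and this tends to zero as $c\downarrow-\beta$. If $a>\beta$, the choice $c=-\beta-2\rho$ gives $W(\tp)=0$ for large $n$. There is nothing to prove if $a=0$. This establishes the upper bound and the last assertion of Proposition \ref{p:main}.

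\subsection{Sequential TRD-based Intervention}
For $0<a<\beta$, consider a manager who keeps the account
\[
X_t=c(a)-\frac{S_t[\xi^*]}{\sqrt{TD}}
\]
and jams the remainder of the session as soon as $X_t\le-\beta\sqrt{1-t/T}$. A deviation to $(1+\theta)\tilde p_i$ multiplies the deviator's success rate by $1+\theta$. It also gives the account a drift of about $-\theta/a$ per session. The next lemma compares these effects in the Brownian limit.

\begin{lem}\label{l:global}
Let $0<a<\beta$ and $c=c(a)$. For a standard Brownian motion $B$, define
\[
w_a(\mu)=E\big[\inf\{t\in[0,1]:c+B_t-\mu t\le-\beta\sqrt{1-t}\,\}\wedge1\big],\qquad R_a(\theta)=(1+\theta)\,w_a(\theta/a).
\]
Then $w_a$ extends to an entire function, and
\begin{enumerate}
\item[(i)] $R_a(\theta)<R_a(0)=F(a)$ for all real $\theta\ne0$;
\item[(ii)] $R_a''(0)<0$;
\item[(iii)] $a(c+\beta)<F(a)$.
\end{enumerate}
\end{lem}
\begin{pf} See Appendix C. \end{pf}

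The three parts handle deviations of moderate, vanishing and unbounded size, respectively. Appendix D uses them to show that a small modification of the account sustains $\tp$ exactly for all large $n$, and that $\liminf\eta\ge F(a)$. This completes the proof of Proposition \ref{p:main}.

\section{Network Collapse and Target Selection}
A manager who cannot sustain a regular target might try a very unequal one, a very large load, or an equilibrium in which the users randomize. To cover these options we need a bound that holds at every profile.

\begin{lem}\label{l:info}
For each type of feedback and every $\bp\in(0,1)^n$, we have $|\zeta|\le\lambda+2$ and $E\zeta^2\le I(\lambda)$.
\end{lem}
\begin{pf} See Appendix E. \end{pf}

\subsection{The Shortest Session That Avoids Collapse}
The function $I$ is continuous and tends to zero at $0$ and at $\infty$. Let $I^*=I(\lambda^*)$ be its maximum, and define
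\begin{equation}
\gamma^*=\frac1{\beta^2I^*}.
\end{equation}
In a mixed equilibrium, the users draw their probabilities $p_i$ independently, once, at the start of the session.

\begin{prop}\label{p:collapse}
Fix $\epsilon\in(0,1)$ and a type of feedback. The following hold for all large $n$.
\begin{enumerate}
\item[(i)] If $T\le(1-\epsilon)\gamma^*n^2$, then under every nontrivial rule, every pure or mixed Nash equilibrium has a user who selects $p_i=1$ almost surely. Thus, under any rule, at most one user has a positive equilibrium payoff.
\item[(ii)] If $T\ge(1+\epsilon)\gamma^*n^2$, then some rule sustains $(\lambda^*/n,\ldots,\lambda^*/n)$ with a total throughput bounded below by a positive constant independent of $n$ and $T$.
\end{enumerate}
\end{prop}

\begin{pf}
Part (ii) follows from Propositions \ref{p:D} and \ref{p:main}, since $D/T\le\beta^2/(1+\epsilon)+o(1)$.

For (i), we first show that at every $\bp\in(0,1)^n$,
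\begin{equation}\label{eq:push}
\sum_i(1-p_i)(W+p_i\,\partial_iW)=\frac1T\Big((n-\lambda)E\tau+E\sum_{t<\tau}S_t[\zeta]\Big)>0 .
\end{equation}
The equality is (\ref{eq:grad}). For the inequality, recall that $E\tau>0$.

\noindent\textbf{Case 1.} $\lambda\le\sqrt n$.

Let $T_0=\lfloor(1-\epsilon)\gamma^*n^2\rfloor\ge\tau$. By Lemma \ref{l:info}, we may apply Lemma \ref{l:mart} with horizon $T_0$ to $-S_t[\zeta]/\sqrt{T_0I^*}$, with $\delta=O(n^{-1/2})$. Uniformly in $\bp$ and the rule,
\[
-E\sum_{t<\tau}S_t[\zeta]\le(\beta+o(1))\sqrt{T_0I^*}\,E\tau\le(\sqrt{1-\epsilon}+o(1))\,n\,E\tau<(n-\lambda)E\tau .
\]

\noindent\textbf{Case 2.} $\lambda>\sqrt n$.

The variable $\zeta$ has mean zero, is at least $-\lambda$, and is nonnegative when $Z\ge2$. So $E|\zeta|\le2\lambda P(Z\le1)$. If $Z\le1$, some user is silent. Markov's inequality applied to $2^{-(Z-Z_i)}$ therefore gives
\[
P(Z\le1)\le\sum_i(1-p_i)P(Z-Z_i\le1)\le2(n-\lambda)e^{-(\lambda-1)/2}.
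\]
By Wald's identity,
\[
\Big|E\sum_{t<\tau}S_t[\zeta]\Big|\le T\,E|\zeta|\,E\tau\le4T\lambda e^{-(\lambda-1)/2}(n-\lambda)E\tau .
\]
The factor $4T\lambda e^{-(\lambda-1)/2}$ tends to zero uniformly, which proves (\ref{eq:push}).

Now suppose that in some equilibrium every user selects $p_i<1$ with positive probability. Up to the factor $k_i$, the payoff of user $i$ from the choice $x$ is the polynomial
\[
f_i(x)=x\,\mathbb E\Big[W(x,\bp_{-i})\prod_{j\ne i}(1-p_j)\Big],
\]
where $\mathbb E$ averages over the equilibrium strategies. It is zero at $0$ and positive on $(0,1]$. Almost surely $p_i$ maximizes it, so $p_i>0$ and $(1-p_i)^2f_i'(p_i)=0$. Averaging and summing over $i$ yields
\[
\mathbb E\Big[\prod_j(1-p_j)\sum_i(1-p_i)(W+p_i\,\partial_iW)\Big]=0 .
\]
The integrand vanishes if some $p_j=1$. Otherwise, almost surely, $\bp\in(0,1)^n$ and the integrand is positive by (\ref{eq:push}). By independence the latter event has positive probability, which is a contradiction.
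\end{pf}

Below the threshold, the collapse found in \cite[Proposition 1]{ps09} for the game without a manager persists under every rule. Labels do not help because the proof uses the feedback only through $E[Z\mid Y]$, which does not depend on who succeeded.

\subsection{The Best Nash Product}
One of the criteria for a target in \cite{ps09} is the product of the payoffs. We normalize it as $n(\prod_i\tilde u_i/k_i)^{1/n}$, which equals the total throughput at a symmetric profile. Let $\Theta(n,T)$ be its supremum over all rules and all their pure equilibria, regular or not.

\begin{prop}\label{p:nash}
If $n\to\infty$ and $T/n^2\to\gamma\in(0,\infty)$, then
\[
\Theta(n,T)\to\max_{\lambda>0}\ \lambda e^{-\lambda}\,F\Big(\frac1{\sqrt{\gamma I(\lambda)}}\Big).
\]
\end{prop}

\begin{pf}
The lower bound follows from Propositions \ref{p:D} and \ref{p:main} with $\tilde p_i=\lambda/n$.

For the upper bound, take any sequence of rules and equilibria with positive product. These equilibria lie in $(0,1)^n$. Let $\lambda_n$ be their loads. By the inequality of arithmetic and geometric means, the normalized product is at most $W\lambda_ne^{-\lambda_n(1-1/n)}$. This tends to zero if $\lambda_n$ tends to $0$ or $\infty$, so we may assume that $\lambda_n\to\lambda\in(0,\infty)$.

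Multiply (\ref{eq:foc}) by $1-p_i$ and sum over $i$. This gives (\ref{eq:sum}) with $M_t=-S_t[\zeta]/\sqrt{TI(\lambda_n)}$ and with $a_n$ replaced by $(n-\lambda_n)/\sqrt{TI(\lambda_n)}$. Lemmas \ref{l:mart} and \ref{l:info} give (\ref{eq:upper}) with $\rho\to0$. As in Section 3.3, $\limsup W\le F(1/\sqrt{\gamma I(\lambda)})$.
\end{pf}

With perfect observation the best load is $1$ \cite[Proposition 5]{ps09}. Near the threshold, a load can be sustained only if $I(\lambda)$ is close to $I^*$. The manager must then ask the users to transmit more often than he otherwise would, because this makes the channel more informative.

\section{Informational Assumptions and Their Variations}
\subsection{A Fixed Test Period}
The rules of \cite{ps10} listen for a fixed number of slots and then jam with a probability determined by what they heard. They need longer sessions than sequential rules.

\begin{prop}
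For any $n$ and $T$, if a nontrivial rule with a fixed test period sustains a target that has a TRD estimator, then $W(\tp)\le1-4D/T$.
\end{prop}
\begin{pf}
Let the test occupy $t=xT$ slots, and let $f(Y_1,\ldots,Y_t)$ be the probability that a later slot is open. Then $W=x+(1-x)Ef$. With $M$ as in Section 3.3, the first-order conditions give $\sqrt{D/T}\,W=(1-x)E[fM_t]$. We have $EM_t=0$ and $EM_t^2=x$, and the variance of $f$ is at most $Ef(1-Ef)$. By the Cauchy--Schwarz inequality,
\[
(D/T)W^2\le x(W-x)(1-W)\le W^2(1-W)/4 .
\]
Dividing by $W^2$ gives the claim.
\end{pf}

Such a rule needs $T>4D$, whereas the threshold for general rules is $D/\beta^2\approx2.45D$.

\subsection{Listening While Jamming}
Proposition \ref{p:collapse}(i) uses the fact that jammed slots are uninformative. Without this assumption, constant efficiency at a regular target still requires order $n^2$ slots.

\begin{prop}
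Suppose that every jammed slot also reveals the feedback it would have produced if open. If a rule sustains a target that has a TRD estimator, then $W(\tp)\le T/(2D)$.
\end{prop}
\begin{pf}
Form $M_t$ from the first $t$ slots, and let $O_t$ indicate that slot $t+1$ is open. The derivation of (\ref{eq:sum}) gives $\sqrt{D/T}\,W=T^{-1}\sum_{t<T}E[O_tM_t]$. Since $EM_t^2=t/T$, the Cauchy--Schwarz inequality bounds the right side by $\sqrt{W/2}$.
\end{pf}

\subsection{Users Who Ignore Small Gains}
With anonymous feedback, a session that is too short leaves a gain that does not vanish as the network grows.

\begin{prop}
Let the feedback be binary or ternary, let the targets be regular, and let $n\to\infty$ with $\beta\sqrt{T/D}\to x\in(0,1)$. Under any nontrivial rule, a unilateral deviation to $\tilde p_i/x$ multiplies the payoff of user $i$ by at least $e^{x-1}/x-o(1)$, where $e^{x-1}/x>1$.
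\end{prop}
\begin{pf}
By symmetry, $s_i=\zeta/(n-\lambda)=O(1/n)$ and $Es_i^2=1/D$. Let $W(\theta)$ be the value of $W$ after a deviation to $(1+\theta)\tilde p_i$, where $0\le\theta\le1/x-1$. The score for $\theta$ is $s_i/(1+\theta s_i)=O(1/n)$, and its variance under the deviation is $(1+o(1))/D$. Differentiate as in (\ref{eq:grad}) and apply the last assertion of Lemma \ref{l:mart}. This gives $-W'(\theta)\le(x+o(1))W(\theta)$, uniformly in $\theta$. Hence $W(1/x-1)\ge e^{x-1-o(1)}W(0)$.
\end{pf}

For labeled feedback, our impossibility results concern exact equilibria only.

\section{Illustrative Results}
The tables evaluate our limiting formulas. The decimal values play no role in the proofs.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Feedback & $\lambda^*$ & $I^*$ & Threshold $\gamma^*n^2$ & Threshold for $\tilde p_i=1/n$\\
\hline
Binary & 1.59 & 0.648 & $3.78\,n^2$ & $4.21\,n^2$\\
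Ternary or labeled & 2.45 & 1.345 & $1.82\,n^2$ & $2.78\,n^2$\\
\hline
\end{tabular}

\medskip Table 1. Session lengths at which intervention starts to work
\end{center}

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$T/D$ & 2.45 & 3.64 & 7.90 & 26.5 & 123 & 835\\
\hline
Initial account $c$ & $-\beta$ & $-0.4$ & 0 & 0.5 & 1 & 1.5\\
Efficiency $F$ & 0 & 0.273 & 0.599 & 0.832 & 0.940 & 0.982\\
\hline
\end{tabular}

\medskip Table 2. The efficiency curve
\end{center}

Distinguishing collisions from successes roughly halves the shortest workable session. For the example of $100$ users with $\tilde p_i=1/100$ in \cite{ps09}, the limiting formulas with labeled feedback put the threshold near $28{,}000$ slots. They call for about $1.4$ million slots to retain $94\%$ of the throughput reported there.

\section{Conclusion}
A manager who learns only from the slots he leaves open needs $(\gamma^*+o(1))n^2$ slots to prevent the collapse of the contention game. For longer sessions and regular targets, his best performance depends only on the ratio of the session length to the variance of a TRD estimate. The TRD thus remains the right statistic under channel feedback, provided that it is accumulated and compared with a square-root boundary.

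Our results retain two assumptions of \cite{ps09}: users do not adapt within a session, and jamming affects them all alike. They do not cover time-division schemes or the selective jamming of acknowledgments. As in \cite{ps09}, the sustained target is not the only equilibrium, since no rule can influence two users who always transmit.

\appendix
\section{Proof of Proposition \ref{p:D}}
We write $p_i$ for $\tilde p_i$. First let the target be symmetric, and put $J=E\zeta^2$. By symmetry, $E[\zeta s_i]=J/(n-\lambda)$ for every $i$. Since $\zeta$ lies in the span of the scores, $\xi^*=(n-\lambda)\zeta/J$ and $D=(n-\lambda)^2/J$. Now $J$ is a smooth function of $\lambda$, $P(Z=0)$ and $P(Z=1)$, and these probabilities differ from their Poisson values by $O(1/n)$. Hence $J=I(\lambda)+O(1/n)$. As $\zeta=O(1)$, the claims follow.

Next take labeled feedback and any regular target. Write $Y=0$ for an idle slot and $Y=j$ for a success of user $j$. Their probabilities are $q_0=e^{-\lambda}+O(1/n)$ and $q_j=q_0p_j/(1-p_j)$. We have $s_i(i)=1$, and $s_i(0)=s_i(j)=-p_i/(1-p_i)$ for $j\ne i$. Define
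\begin{align}
\chi_j&=(1-p_j)\Big(\frac{\one\{Y=j\}}{q_j}-\frac{\one\{Y=0\}}{q_0}\Big),\label{eq:chi}\\
\psi&=1-\frac1{q_0}\Big((1-\lambda)\one\{Y=0\}+\sum_j(1-p_j)\one\{Y=j\}\Big).
\end{align}
Substitution gives $E\chi_j=0$, $E[\chi_js_i]=\one\{i=j\}$ and $E\psi=E[\psi s_i]=0$. Also $\sum_j|\chi_j|=O(n)$ and $\psi=O(1)$ at every outcome.

There are $n+2$ outcomes, and $1,s_1,\ldots,s_n$ are linearly independent. The TRD estimators are therefore the functions $\chi+x\psi$ with $x$ real, where $\chi=\sum_j\chi_j$. We compute
\begin{align*}
E\chi^2&=\sum_j\frac{(1-p_j)^2}{q_j}+\frac{(n-\lambda)^2}{q_0}=e^\lambda\Big(\sum_j\frac1{p_j}+n^2\Big)+O(n),\\
E[\chi\psi]&=\frac1{q_0}\sum_j(1-p_j)(p_j-\lambda)=-n\lambda e^\lambda+O(1),\\
E\psi^2&=\frac1{q_0}\Big((1-\lambda)^2+\sum_jp_j(1-p_j)\Big)-1=e^\lambda(1-\lambda+\lambda^2)-1+O(1/n).
\end{align*}
Moreover, $E\psi^2\ge P(Z\ge2)$ is bounded away from zero. The best $x$ is thus $O(n)$, so $\xi^*=O(n)$. The least variance is
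\[
D=E\chi^2-\frac{(E[\chi\psi])^2}{E\psi^2}=e^\lambda\sum_j\frac1{p_j}+n^2f(\lambda)+O(n),
\]
where $f$ depends only on $\lambda$. The symmetric target with the same load shows that $f(\lambda)=1/I(\lambda)-e^\lambda/\lambda$.

\section{Proof of Lemma \ref{l:mart}}
We smooth a supersolution, as in the analysis of finite-difference schemes \cite{krylov}. For $0<r\le1$, let
\begin{equation}\label{eq:VU}
V(x,r)=r^{3/2}v(x/\sqrt r),\qquad U(x,r)=V_x(x,r)=r\,v'(x/\sqrt r).
\end{equation}
Both extend continuously by zero to $r=0$. In the region $x>-\beta\sqrt r$, (\ref{eq:v}) gives
\begin{equation}\label{eq:pde}
V_r=x+\tfrac12V_{xx},\qquad 0\le U_x\le2,\qquad U_r=1+\tfrac12v'''(x/\sqrt r)\in[0,1].
\end{equation}
In the region $x<-\beta\sqrt r$ we have $V=0$ and $x<0$, so $V_r\ge x+\frac12V_{xx}$. The function $V$ is continuously differentiable across the curve that separates the regions.

Define $\bar V(x,r)=\frac1{2\rho}\int_{-\rho}^{\rho}V(x+y,r)\,dy$. Then $\bar V\ge0$ and $\bar V_r\ge x+\frac12\bar V_{xx}$. Also
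\[
\bar V_{xx}(x,r)=\frac{U(x+\rho,r)-U(x-\rho,r)}{2\rho}
\]
is nonnegative and Lipschitz in each variable with constant $1/\rho$. Let $d=1/T\le r$, and let $\Delta$ satisfy $E\Delta=0$, $E\Delta^2\le d$ and $|\Delta|\le\delta$. Taylor's formula in $x$ and integration in $r$ give, respectively,
\begin{align*}
E\bar V(x+\Delta,r-d)&\le\bar V(x,r-d)+\tfrac d2\big(\bar V_{xx}(x,r-d)+\delta/\rho\big),\\
\bar V(x,r)&\ge\bar V(x,r-d)+xd+\tfrac d2\big(\bar V_{xx}(x,r-d)-d/\rho\big).
\end{align*}
Since $\delta+d=\rho^2$, it follows that $E\bar V(x+\Delta,r-d)+(x-\rho)d\le\bar V(x,r)$. Hence
\[
\bar V\Big(c+\rho+M_t,\,1-\frac tT\Big)+\frac1T\sum_{j<t}(c+M_j)
\]
is a supermartingale. Its initial value is $\bar V(c+\rho,1)\le v(c+2\rho)$. Optional stopping and $\bar V\ge0$ prove the first assertion. The choice $c=-\beta-2\rho$ gives the second.

\section{Proof of Lemma \ref{l:global}}
Under $P_\mu$, let $X$ be a Brownian motion with drift $-\mu$ started at $c$. Let $\sigma$ be its first passage time to $\ell(t)=-\beta\sqrt{1-t}$, capped at $1$. The density of $P_\mu$ with respect to $P_0$ up to time $t$ is
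\[
L_t=\exp\big(-\mu(X_t-c)-\mu^2t/2\big).
\]
In particular, $w_a(\mu)=E_0[\sigma L_1]$ is entire.

\medskip\noindent\textbf{Step 1.} \emph{An identity for the loss from deviating.}

Take $V$ and $U$ from (\ref{eq:VU}), and let $\mathcal A=\frac12\partial_{xx}-\partial_r$. Above the boundary, (\ref{eq:pde}) implies
\[
\mathcal AU=-1,\qquad\mathcal AU_x=0,\qquad\mathcal A(V-xU)=-U_x .
\]
Put $K_t=U_x(X_t,1-t)$, using the one-sided derivative at the boundary. Then $K_{t\wedge\sigma}$ is a bounded $P_0$-martingale on $[0,1)$. Since $v'''<0$, $K_t$ is a strictly decreasing function of $X_t\ge\ell(t)$.

The functions $U$ and $V-xU$ are bounded, and they vanish on the boundary and as $r\to0$. It\^o's formula gives
\[
v'(c)=E_\mu\int_0^\sigma(1+\mu K_t)\,dt,\qquad v(c)-cv'(c)=E_0\int_0^\sigma K_t\,dt .
\]
The first equation at $\mu=0$ shows that $R_a(0)=v'(c)=F(a)$. Since $v(c)-cv'(c)=av'(c)$, we obtain
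\begin{equation}\label{eq:loss}
E_0\int_0^\sigma(K_t-a)\,dt=0,\qquad R_a(0)-R_a(a\mu)=\mu\,E_\mu\int_0^\sigma(K_t-a)\,dt .
\end{equation}

\medskip\noindent\textbf{Step 2.} \emph{Conditioning on survival.}

Let $g(t)=P_0(\sigma>t)$. On $[0,1)$ it is positive, and it is continuous because $P_0(X_t=\ell(t))=0$. Suppose that $Q_t=q(X_t,t)$, where $q$ is continuous and nonincreasing in its first argument, and that $Q_{t\wedge\sigma}$ is a $P_0$-martingale. We claim that $\bar Q(t)=E_0[Q_t\mid\sigma>t]$ is nonincreasing on $[0,1)$. Indeed, optional stopping gives
\[
g(t)\bar Q(t)=Q_0+\int_0^tq(\ell(r),r)\,dg(r).
\]
So $\bar Q$ is continuous and locally of bounded variation, and $g\,d\bar Q=(q(\ell(t),t)-\bar Q(t))\,dg$. The factor in parentheses is nonnegative and $dg\le0$, which proves the claim.

Applied to $K$, the claim shows that $\bar K$ is nonincreasing. The martingale $\mu L_t$ is a strictly decreasing function of $X_t$ for either sign of $\mu\ne0$. Thus $\mu\bar L$ is nonincreasing as well.

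\medskip\noindent\textbf{Step 3.} \emph{Two covariance inequalities.}

Changing the measure in (\ref{eq:loss}), we get
\begin{equation}\label{eq:two}
R_a(0)-R_a(a\mu)=\int_0^1\Cov_0(K_t,\mu L_t\mid\sigma>t)\,g(t)\,dt+\int_0^1\mu\bar L(t)\big(\bar K(t)-a\big)g(t)\,dt .
\end{equation}
Two nonincreasing functions of the same variable have nonnegative covariance. By the first equation of (\ref{eq:loss}), $a$ is the mean of $\bar K$ under the weight $g(t)\,dt$. Step 2 therefore makes the second integral in (\ref{eq:two}) nonnegative. For $\mu\ne0$ and $0<t<1$, the first integrand is positive, because both variables are strictly decreasing in $X_t$, whose conditional law is not degenerate. This proves (i).

Divide (\ref{eq:two}) by $\mu^2$, discard the second integral and let $\mu\to0$. Fatou's lemma gives
\[
-\frac{a^2}2R_a''(0)\ge\int_0^1\Cov_0(K_t,-X_t\mid\sigma>t)\,g(t)\,dt>0,
\]
which is (ii). Finally, $a\le\bar K(0)=v''(c)$, since $a$ is an average of $\bar K$. The function $v'$ is strictly concave on $[-\beta,\infty)$ and vanishes at $-\beta$, so $(c+\beta)v''(c)<v'(c)$. This proves (iii).

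\section{Proof of the Lower Bound in Proposition \ref{p:main}}
There is nothing to prove if $a\ge\beta$. Steps 1--4 treat $0<a<\beta$, in which case $T$ has exact order $n^2$. Fix a small $\epsilon>0$. The constants $C$ do not depend on $n$ or $\epsilon$.

\medskip\noindent\textbf{Step 1.} \emph{A family of rules.}

With labeled feedback, let $\mathcal B=[1-\epsilon,1+\epsilon]^n$. For $b\in\mathcal B$, put $\xi^b=\xi^*+\sum_j(b_j-1)\chi_j$, with $\chi_j$ from (\ref{eq:chi}). With binary or ternary feedback, let $\mathcal B$ be the diagonal of this cube and put $\xi^b=b_1\xi^*$. In both cases,
\[
E\xi^b=0,\qquad E[\xi^bs_i]=b_i,\qquad|\xi^b-\xi^*|\le C\epsilon n .
\]
The manager draws independent standard normal variables $G_t$ and records
\[
\Xi_t=\xi^b(Y_t)+\epsilon nG_t .
\]
Let $D_b$ be the variance of $\Xi_t$ under the target, and let $a_b=\sqrt{D_b/T}$. For large $n$ we have $|a_b-a|\le C\epsilon$ on $\mathcal B$. We take $\epsilon$ so small that $[a-C\epsilon,a+C\epsilon]\subset(0,\beta)$. Define
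\[
X_t=c(a_b)-\frac{\Xi_1+\cdots+\Xi_t}{\sqrt{TD_b}} .
\]
Let $\tau_b$ be the first $t\le T$ with $X_t\le-\beta\sqrt{1-t/T}$, or $T$ if there is none. Note that $\tau_b\ge1$. Let $W_{b,i}(\theta)$ be $E\tau_b/T$ when user $i$ alone deviates to $(1+\theta)\tilde p_i$. It is a polynomial in $\theta$.

\medskip\noindent\textbf{Step 2.} \emph{Convergence with derivatives.}

Consider any sequence of triples $(n,b,i)$ with $n\to\infty$, $a_b\to a'$ and $b_i\to b'$. We claim that
\begin{equation}\label{eq:conv}
W_{b,i}(\theta)\to w_{a'}(b'\theta/a')\quad\text{locally uniformly on }\mathbb C .
\end{equation}
First fix a real $\theta\ge-1$. The steps of $X$ are i.i.d.\ with mean $-b_i\theta/(a_bT)$. Their second moment is $(1+O(1/n))/T$, because $\xi^b=O(n)$ and $E|s_i|=O(1/n)$. Their third absolute moment is $O(T^{-3/2})$. By the invariance principle for triangular arrays, $X_{\lfloor Tt\rfloor}$ converges in law to a Brownian motion with drift $-b'\theta/a'$ started at $c(a')$. The boundary is smooth before time $1$, so a limiting path that meets it before time $1$ almost surely crosses it immediately. The capped passage times therefore converge in law. They are bounded, so (\ref{eq:conv}) holds at this $\theta$.

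Next we bound $W_{b,i}$ at complex arguments, which is the purpose of the added noise. Let $f_y$ be the normal density with mean $\xi^b(y)$ and variance $\epsilon^2n^2$. Under the deviation, $\Xi_t$ has density $(1+\theta\bar s)f$, where
\[
f=\sum_yP_{\tp}(y)f_y,\qquad\bar sf=\sum_yP_{\tp}(y)s_i(y)f_y .
\]
We have $f\ge q_0f_0$, where the idle probability $q_0$ is bounded away from zero. Also $\int f_y^2/f_0\le e^{C/\epsilon^2}$. Minkowski's inequality and (\ref{eq:score}) give
\[
\Big(\int\bar s^2f\Big)^{1/2}\le\sum_yP_{\tp}(y)|s_i(y)|\Big(\int\frac{f_y^2}{f}\Big)^{1/2}\le\frac{C_\epsilon}n .
\]
The time $\tau_b$ is a function of $\Xi_1,\ldots,\Xi_T$ alone, and $\int\bar sf=0$. For complex $\theta$, the Cauchy--Schwarz inequality thus yields
\[
|W_{b,i}(\theta)|=\Big|E_{\tp}\Big[\frac{\tau_b}T\prod_{t=1}^T(1+\theta\bar s(\Xi_t))\Big]\Big|\le\Big(1+\frac{C_\epsilon^2|\theta|^2}{n^2}\Big)^{T/2}.
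\]
As $T=O(n^2)$, this is bounded on compact sets, uniformly in $n$, $b$ and $i$. Vitali's theorem proves (\ref{eq:conv}). In particular, all derivatives converge locally uniformly.

\medskip\noindent\textbf{Step 3.} \emph{Exact first-order conditions.}

Define a map $\Psi$ on $\mathcal B$ by
\[
\Psi_i(b)=b_i+1+\frac{W_{b,i}'(0)}{W_{b,i}(0)} .
\]
For fixed $n$ and $b$, the account almost surely never equals the boundary, so $\tau_b$ is almost surely constant in a neighborhood of $b$. By (\ref{eq:grad}) and bounded convergence, $\Psi$ is continuous. With binary or ternary feedback, its coordinates are equal by symmetry.

Lemma \ref{l:global}(i) implies $w_{a'}'(0)=-a'w_{a'}(0)$. Hence $W_{b,i}'(0)/W_{b,i}(0)\to-b'$ along every sequence of the kind in Step 2. By compactness, $\sup_{b,i}|\Psi_i(b)-1|\to0$. For large $n$, $\Psi$ therefore maps $\mathcal B$ into itself, and Brouwer's theorem provides a fixed point $b=b(n)$.

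Use this fixed point from now on, and write $R_{n,i}(\theta)=(1+\theta)W_{b,i}(\theta)$. This is the payoff of the deviator up to a positive factor that does not depend on $\theta$. The equation $\Psi(b)=b$ gives
\[
R_{n,i}'(0)=0\ \text{ for all }i,\qquad\max_i|b_i-1|\to0 .
\]

\medskip\noindent\textbf{Step 4.} \emph{No deviation is profitable.}

Suppose that for infinitely many $n$ there are a user $i=i(n)$ and a feasible $\theta_n$ with $R_{n,i}(\theta_n)>R_{n,i}(0)$. Pass to a subsequence on which $a_b\to a'$ and $\theta_n\to\theta\in[-1,\infty]$. By (\ref{eq:conv}), $R_{n,i}\to R_{a'}$ locally uniformly, with derivatives.

\noindent\textbf{Case 1.} $\theta=0$.

By Lemma \ref{l:global}(ii), for large $n$ the function $R_{n,i}$ is concave on a fixed neighborhood of zero. Its derivative at zero vanishes, so $\theta_n$ is not profitable.

\noindent\textbf{Case 2.} $\theta$ is finite and nonzero.

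The limit gives $R_{a'}(\theta)\ge R_{a'}(0)$, contrary to Lemma \ref{l:global}(i).

\noindent\textbf{Case 3.} $\theta=\infty$.

Under every deviation, the expected largest absolute step of $X$ is $O(\sqrt{(\log T)/T})$. Also $X_{\tau_b-1}>-\beta$. Wald's identity gives
\[
\frac{b_i\theta_n}{a_b}\,W_{b,i}(\theta_n)=E[X_0-X_{\tau_b}]\le c(a_b)+\beta+o(1).
\]
By Lemma \ref{l:global}(iii), $\limsup R_{n,i}(\theta_n)\le a'(c(a')+\beta)<F(a')=\lim R_{n,i}(0)$, again a contradiction.

Thus $\tau_b$ sustains $\tp$ for all large $n$. By (\ref{eq:conv}), $\liminf\eta\ge F(a+C\epsilon)$. Letting $\epsilon\to0$ gives $\liminf\eta\ge F(a)$.

\medskip\noindent\textbf{Step 5.} \emph{The case $a=0$.}

Fix $a'\in(0,\beta)$ and let $T'=\lceil D/(a')^2\rceil=o(T)$. Divide the session into blocks of length $T'$, and jam the slots that are left over. In each block, run a fresh copy of a rule that sustains $\tp$ in a session of length $T'$. Every payoff is then the payoff under that rule multiplied by $\lfloor T/T'\rfloor T'/T$, which tends to one. So the target is sustained, and $\liminf\eta\ge F(a')$. Letting $a'\to0$ completes the proof.

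\section{Proof of Lemma \ref{l:info}}
Let $\pi_0=P(Z=0)$, $\pi_1=P(Z=1)$ and $m=E[Z\mid Z\ge2]$. Note that $\pi_0\le e^{-\lambda}$. We have
\[
E[Z(Z-2)^+]=\sum_ip_iE(Z-Z_i-1)^+\le\lambda E(Z-1)^+ .
\]
Conditioning on $Z\ge2$ and applying Jensen's inequality gives
\begin{equation}\label{eq:m}
m(m-2)\le\lambda(m-1).
\end{equation}
Hence $m\le\lambda+2$. Since $0\le E[Z\mid Y]\le m$, the bound on $|\zeta|$ follows.

With binary feedback, $E\zeta^2=\lambda^2\pi_0/(1-\pi_0)\le I(\lambda)$. Ternary and labeled feedback have the same $\zeta$, and for them we distinguish two cases.

\noindent\textbf{Case 1.} $\lambda\le2$.

Define $f(0)=0$, $f(1)=1$ and $f(z)=2mz-m^2$ for $z\ge2$, so that $E\zeta^2+\lambda^2=Ef(Z)$. The successive differences of $f$ are $1,\ 4m-m^2-1,\ 2m,\ 2m,\ldots$. They are nondecreasing, by (\ref{eq:m}) and $(m-1)^2\ge0$. Thus $f$ is convex.

A convex function on the nonnegative integers lies above the line through its values at $0$ and $1$. So replacing the $Z_i$, one at a time, by independent Poisson variables with the same means cannot decrease $Ef(Z)$. Let $Z'$ be Poisson with mean $\lambda$, and let $m'=E[Z'\mid Z'\ge2]$. Since $2mm'-m^2\le(m')^2$,
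\[
Ef(Z)\le Ef(Z')\le P(Z'=1)+(m')^2P(Z'\ge2)=I(\lambda)+\lambda^2 .
\]

\noindent\textbf{Case 2.} $\lambda>2$.

With $\pi=\pi_0+\pi_1$, we have
\[
E\zeta^2=(2\lambda-1)\pi_0+(\lambda-1)^2\pi+\frac{(\pi_0+(\lambda-1)\pi)^2}{1-\pi}.
\]
This is increasing in $\pi_0$ and in $\pi$, and it equals $I(\lambda)$ at their Poisson values. It remains to show that $\pi\le(1+\lambda)e^{-\lambda}$. Hoeffding \cite[Theorem 4]{hoeff} proved that if $Z$ is a sum of $n'$ independent Bernoulli variables with $EZ=\lambda$, and $j$ is an integer with $0\le j\le\lambda-1$, then $P(Z\le j)$ is at most the corresponding probability for the binomial law with parameters $n'$ and $\lambda/n'$. Take $j=1$, add Bernoulli variables of mean zero, and let $n'\to\infty$. This gives the required bound.

\begin{thebibliography}{99}
\bibitem{ps09} J. Park and M. van der Schaar, ``Stackelberg contention games in multiuser networks,'' \emph{EURASIP J. Advances Signal Process.}, vol. 2009, Article ID 305978, 2009. arXiv:0810.0745.
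\bibitem{canzian} L. Canzian, Y. Xiao, M. Zorzi, and M. van der Schaar, ``Pricing and intervention in slotted-Aloha: Technical report,'' arXiv:1211.3677, 2012.
\bibitem{ps10} J. Park and M. van der Schaar, ``Designing incentive schemes based on intervention: The case of imperfect monitoring,'' arXiv:1012.1672, 2010.
\bibitem{phan} K. T. Phan, J. Park, and M. van der Schaar, ``Near-optimal deviation-proof medium access control designs in wireless networks,'' arXiv:1006.3782, 2010.
\bibitem{swmany} T. Sugaya and A. Wolitzky, ``Repeated games with many players,'' manuscript, 2026.
\bibitem{swrate} T. Sugaya and A. Wolitzky, ``Nonrecursive dynamic incentives: A rate of convergence approach,'' \emph{Theoretical Economics}, vol. 20, pp. 1461--1520, 2025.
\bibitem{gs} G. Georgiadis and B. Szentes, ``Optimal monitoring design,'' \emph{Econometrica}, vol. 88, no. 5, pp. 2075--2107, 2020.
\bibitem{holm} B. Holmstr\"om, ``Moral hazard and observability,'' \emph{Bell J. Economics}, vol. 10, no. 1, pp. 74--91, 1979.
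\bibitem{miro} T. P. Miroshnichenko, ``The optimal stopping of an integral with respect to the Wiener process,'' \emph{Teor. Veroyatnost. i Primenen.}, vol. 20, no. 2, pp. 397--401, 1975.
\bibitem{krylov} N. V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probab. Theory Related Fields}, vol. 117, pp. 1--16, 2000.
\bibitem{hoeff} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 27, no. 3, pp. 713--721, 1956.
\end{thebibliography}

\end{document}
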